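# Existence for convex systems of equilibrium problems under interchangeability and separate hemicontinuity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove an existence theorem for systems of equilibrium problems whose data need not be jointly continuous, even in finite dimension, and for which no weighted sum need be monotone. There are finitely many players. Their strategy sets are convex subsets of Hausdorff topological vector spaces, either compact or subject to a coercivity condition. Each player's problem is convex and lower semicontinuous in the deviation, and upper semicontinuous along segments on which a single player moves. The remaining hypothesis is that solutions be interchangeable when every player is confined to two strategies. The solution set is then nonempty, compact and connected, and the proof uses no fixed-point theorem. We deduce an $n$-person extension of the concave–convex minimax theorem on compact sets, and a Browder–Minty theorem for separately hemicontinuous P-functions and column sufficient mappings. We also solve Peng's system of generalized set-valued equilibrium problems when it has a concave–convex scalarization with the above properties. For compact strategy sets and scalarized data, a uniform version of interchangeability allows an arbitrary set of players.

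## 1. Introduction

Let $I$ be a nonempty set of players. For $i\in I$, let $X_i$ be a nonempty convex subset of a real Hausdorff topological vector space $E_i$. Put $X=\prod_{i\in I}X_i$ and write $x=(x^i,x_i)$. Let $Y_i$ be a subset of a Hausdorff topological vector space, and let $C_i(x)$ be a closed pointed convex cone with nonempty interior in a topological vector space $Z_i$. Given $T_i:X\to2^{Y_i}$ and $\Psi_i:X\times Y_i\times X_i\to2^{Z_i}$, the *system of generalized set-valued equilibrium problems* (SGSEP) of Peng [25] asks for $\bar x\in X$ and $\bar u_i\in T_i(\bar x)$ such that
$$\Psi_i(\bar x,\bar u_i,z)\not\subset-\operatorname{int}C_i(\bar x)\qquad(i\in I,\ z\in X_i).\tag{1.1}$$
We shall use three special cases and one abstract form of this problem.

(i) For real functions $\varphi_i$ on $X\times X_i$, the scalar system asks for $\bar x$ with
$$\varphi_i(\bar x,z)\ge0\qquad(i\in I,\ z\in X_i).\tag{1.2}$$

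(ii) For $V_i:X\to2^{E_i^*}$, the system of variational inequalities asks for $\bar x$ and $\bar u_i\in V_i(\bar x)$ with
$$\langle\bar u_i,z-\bar x_i\rangle\ge0\qquad(i\in I,\ z\in X_i).\tag{1.3}$$

(iii) For payoffs $f_i:X\to\mathbb R$, the choice $\varphi_i(x,z)=f_i(x)-f_i(x^i,z)$ in (1.2) gives Nash equilibria.

(iv) For mappings $P_i:X\to2^{X_i}$, whose values are read as sets of improving deviations, one asks for $\bar x$ with
$$P_i(\bar x)=\emptyset\qquad(i\in I).\tag{1.4}$$
This includes the parameter-free form of (1.1), with $P_i(x)=\{z:\Psi_i(x,z)\subset-\operatorname{int}C_i(x)\}$.

The known existence theorems are broadly of two kinds. Those of the first kind [3, 4, 25] rest on fixed-point theorems. They do not restrict how the players interact, but they require joint semicontinuity in $x$ for the topology in which the strategy sets are compact. This is a severe demand when that topology is a weak one. Refinements such as [2, 6] retain some continuity in that topology.

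Theorems of the second kind descend from the minimax theorem [14, 17] and from the work of Minty, Browder, Hartman and Stampacchia [10, 15, 20]; see also [7, 9]. They replace most of the continuity by monotonicity. For systems, Konnov [19] and Allevi, Gnudi and Konnov [1] assume that a weighted sum over the players is pseudomonotone, so that the system can be treated as one inequality. Cohen and Chaplais [11] impose monotonicity on successively reduced problems. Peng's model contains these problems, but his theorem, being of the first kind, does not recover these results.

There are also classical conditions that examine the players one at a time: those defining P-functions [21] and column sufficiency [12]. See also [23], and Bianchi's report [8], which we know only through the later literature. To our knowledge, these conditions have yielded existence only for jointly continuous mappings, mainly in finite dimension [5, 13]. There, the compact case already follows from Brouwer's theorem.

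We prove a theorem of the second kind under a player-by-player condition. For (1.2) the condition is
$$\varphi_i(x,y_i)\ge0\ \text{ and }\ \varphi_i(y,x_i)\ge0\ \text{ for all }i\quad\Longrightarrow\quad\text{all these numbers are }0.\tag{1.5}$$
The left side says that both $x$ and $y$ solve the system when player $i$ is confined to $\{x_i,y_i\}$. For games, (1.5) is a weak form of Nash's interchangeability of equilibria [22]. For one player it is pseudomonotonicity.

Suppose that $I$ is finite, the $X_i$ are compact, and each $\varphi_i(x,\cdot)$ is convex, lower semicontinuous and zero at $x_i$. We show that (1.5) gives a solution as soon as each $\varphi_i(\cdot,z)$ is upper semicontinuous *along segments on which one player moves*. In particular, uniqueness implies existence in this class: it is enough that the left side of (1.5) never hold with $x\ne y$. The result appears to be new already for three players on intervals, where these continuity and convexity assumptions alone do not give a solution (Remark 3.9).

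The proof shows that solvability is hereditary, holds locally, and survives gluing along a hyperplane. It ends with a bisection argument. Several ingredients have precedents. Lemma 3.2 is a many-player form of Minty's device. The gluing step uses connectedness as in the elementary proofs of minimax theorems [16, 18]. Statement (3.1) resembles the single deviation property, which by itself does not give an equilibrium [26]. The passage from "at most one" to "at least one" was suggested by unique sink orientations of cubes [27].

## 2. Basic definitions

We write $[a,b]$, $(a,b]$ and $(a,b)$ for segments. Closures of subsets of $X_i$ are taken in $X_i$. A *polytope* is the convex hull of a nonempty finite set, and $\operatorname{ri}$ denotes relative interior.

**Definition 2.1.** An *axial segment* is a set $\{x^k\}\times[a,b]\subset X$, where $k\in I$ and $a,b\in X_k$. A subset of $X$ is *separately open* if it meets each axial segment in a relatively open set. A mapping on $X$ is *separately hemicontinuous* if it is continuous on each axial segment. It is *separately upper hemicontinuous* if it is upper semicontinuous on each axial segment. Dual spaces carry the weak\* topology.

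Finite intersections of separately open sets are separately open.

**Definition 2.2.** A set $A\subset X_i$ is *regular* if it meets each segment of $X_i$ in a relatively open set, and
$$c\in\operatorname{cl}A,\quad z\in A\quad\Longrightarrow\quad(c,z]\subset A.\tag{2.1}$$

Regular sets are convex. If $g:X_i\to\mathbb R$ is convex and lower semicontinuous, then $\{g<0\}$ is regular. Indeed, a real convex function is upper semicontinuous on segments, and $\operatorname{cl}\{g<0\}\subset\{g\le0\}$.

**Definition 2.3.** The family $(P_i)$ is *interchangeable* if the following holds. Whenever $x,y\in X$ satisfy
$$y_i\notin P_i(x)\quad\text{and}\quad x_i\notin P_i(y)\qquad\text{for all }i\in I,$$
we have $x_i\in\operatorname{cl}P_i(y)$ for every $i$ such that $P_i(y)\ne\emptyset$.

**Definition 2.4.** Let $V=(V_i)$ be as in (1.3). In each condition below, $x,y\in X$, $u_i\in V_i(x)$ and $v_i\in V_i(y)$ are arbitrary.

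1. $V$ is *column sufficient* if the numbers $\langle u_i-v_i,x_i-y_i\rangle$ are all zero whenever they are all nonpositive.
2. A single-valued $V$ is a *P-function* if one of these numbers is positive whenever $x\neq y$.
3. For finite $I$, $V$ is *relatively pseudomonotone* if there are constants $\alpha_i,\beta_i>0$ such that $\sum_i\beta_i\langle u_i,y_i-x_i\rangle\ge0$ implies $\sum_i\alpha_i\langle v_i,y_i-x_i\rangle\ge0$.

To select the parameters $\bar u_i$ we use the Kneser–Fan theorem [14, 17]. It states that $\max_A\inf_Bf=\inf_B\max_Af$ when $A$ is compact and convex, $B$ is convex, and the real function $f$ is concave and upper semicontinuous in $a\in A$ and convex in $b\in B$.

## 3. Existence results

**Theorem 3.1.** *Let $I$ be finite, and let $P_i:X\to2^{X_i}$ satisfy the following conditions.*

(i) *For all $i$ and $x$, the set $P_i(x)$ is regular and does not contain $x_i$.*

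(ii) *For all $i$ and $z\in X_i$, the set $\{x:z\in P_i(x)\}$ is separately open.*

(iii) *The family $(P_i)$ is interchangeable.*

(iv) *There are a compact set $K\subset X$ and nonempty compact convex sets $B_i\subset X_i$ such that, for each $x\in X\setminus K$, some $P_i(x)$ meets $B_i$.*

*Then the solution set of (1.4) is nonempty, compact and connected.*

Condition (iv) is automatic if the $X_i$ are compact. We first prove a lemma, in which $I$ is arbitrary.

**Lemma 3.2.** *Assume (i) and (ii). Let $N\subset I$ be finite, let $O$ be separately open, and let $c\in O$. There are $y\in O$ and $J\subset N$ such that*

1. *$y_i=c_i$ for $i\notin J$, and $P_i(y)=\emptyset$ for $i\in N\setminus J$;*
2. *for each $i\in J$ there is $z_i\in P_i(y)$ with $y_i\in(c_i,z_i)$.*

*Consequently $c_i\notin\operatorname{cl}P_i(y)$ for all $i\in N$. If the $X_i$ are polytopes, one can take $z_i\in\operatorname{ri}X_i$.*

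*Proof.* Start with $y=c$ and $J=\emptyset$. Suppose that $P_k(y)\ne\emptyset$ for some $k\in N\setminus J$, and choose $z_k\in P_k(y)$. If $X_k$ is a polytope, move $z_k$ slightly towards a point of $\operatorname{ri}X_k$. By regularity it remains in $P_k(y)$. The set
$$O\cap\{x:z_i\in P_i(x)\text{ for all }i\in J\cup\{k\}\}$$
is separately open and contains $y$. We therefore stay in it when $y_k=c_k$ is replaced by a sufficiently close point of $(c_k,z_k)$. Make this replacement and add $k$ to $J$. After finitely many steps, statements 1 and 2 hold.

If $i\in J$ and $c_i\in\operatorname{cl}P_i(y)$, then (2.1) gives $y_i\in P_i(y)$, contrary to (i). □

*Proof of Theorem 3.1.* We begin with two observations.

First, let $Q=\prod Q_i$ with $Q_i\subset X_i$ nonempty and convex. The *restricted system* on $Q$ is given by the sets $P_i(x)\cap Q_i$. If such a set is nonempty, (2.1) shows that its closure in $Q_i$ is $Q_i\cap\operatorname{cl}P_i(x)$. Hence the restricted system again satisfies (i)–(iii). We denote its solution set by $S(Q)$.

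Second, for $y\in X$ consider the open set
$$U(y)=\{x\in X:x_i\notin\operatorname{cl}P_i(y)\text{ for all }i\}.$$
By (iii),
$$y\notin S(X),\quad x\in U(y)\quad\Longrightarrow\quad y_i\in P_i(x)\text{ for some }i.\tag{3.1}$$
If $c\notin S(X)$, Lemma 3.2 with $N=I$ gives $J\ne\emptyset$, and so gives $y\notin S(X)$ with $c\in U(y)$. By (3.1), $U(y)$ contains no solution. Thus $S(X)$ is closed. In the same way, $S(Q)$ is closed in $Q$.

**Case 1. Products of polytopes.** Call $Q=\prod Q_i\subset X$ a *box* if each $Q_i$ is a polytope, and put $\dim Q=\sum\dim Q_i$. A box has its Euclidean topology, so $S(Q)$ is compact. We prove that $S(Q)\ne\emptyset$, and that $S(Q)\cap R$ is connected (possibly empty) for all boxes $R\subset Q$.

A *cut* of $Q$ consists of a player $i$, a linear functional $\ell$ on the span of $Q_i$ that is nonconstant on $Q_i$, and a number $t\in\ell(Q_i)$. It defines boxes $Q^-$, $Q^0$, $Q^+$ by the conditions $\ell(x_i)\le t$, $\ell(x_i)=t$, $\ell(x_i)\ge t$. Note that $\dim Q^0<\dim Q$. We need four facts.

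(A) *We have $S(Q^0)\subset S(Q^-)\cup S(Q^+)$ and $S(Q^-)\cap S(Q^+)\subset S(Q)$.*

If $w\in S(Q^0)$, the convex set $P_i(w)\cap Q_i$ misses $\{\ell=t\}$, so it lies on one side of this hyperplane. This proves the first inclusion. The second is immediate.

(B) *If $x\in S(Q^+)$ and $\ell(x_i)>t$, then $x\in S(Q)$. The same holds with the sides reversed.*

Suppose that $z\in P_i(x)\cap Q_i$. Condition (iii) with $y=x$ gives $x_i\in\operatorname{cl}P_i(x)$. Hence $(x_i,z]\subset P_i(x)$. This segment meets $Q_i^+$, a contradiction.

(C) *If some $x\in S(Q)$ has $\ell(x_i)>t$, then $S(Q^0)\subset S(Q^-)$. The same holds with the sides reversed.*

Suppose that $w\in S(Q^0)\setminus S(Q^-)$. Then $A=P_i(w)\cap Q_i$ is nonempty and contained in $\{\ell<t\}$, while $P_k(w)\cap Q_k=\emptyset$ for $k\ne i$. Thus $x_k\notin P_k(w)$ for all $k$. Also $w_k\notin P_k(x)$ for all $k$, because $x\in S(Q)$. Interchangeability of the restricted system gives $x_i\in\operatorname{cl}A$, contrary to $\ell(x_i)>t$.

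(D) *If a box $R\subset Q$ is a neighbourhood in $Q$ of some $x\in S(Q)$, then $S(R)\subset S(Q)$.*

Let $w\in S(R)$. Then $x_k\notin P_k(w)$ and $w_k\notin P_k(x)$ for all $k$. If some $P_k(w)\cap Q_k$ were nonempty, its closure would contain $x_k$, by interchangeability. It would then meet $R_k$, contrary to $w\in S(R)$.

We now argue by induction on the dimension. A box of dimension $0$ is a point, which solves its restricted system by (i). Let $d\ge1$, and assume that $S(Q)\ne\emptyset$ whenever $\dim Q<d$. In Steps 1–4, $Q$ is any box with $\dim Q\le d$.

*Step 1: $S(Q)\cap R$ is connected for every box $R\subset Q$.*

We use induction on $\dim R$. We may assume that the compact set $\Sigma=S(Q)\cap R$ has more than one point. Choose $i$ and $\ell$ such that $g(x)=\ell(x_i)$ is nonconstant on $\Sigma$. Let $g$ attain its minimum on $\Sigma$ at $x'$ and its maximum at $x''$, and let $g(x')<t<g(x'')$.

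For $\varepsilon>0$, define a box $R_\varepsilon$ with factors $Q_k\cap(R_k+\varepsilon D_k)$, where $D_k$ is a cube centred at $0$ in the span of $Q_k$. This box is a neighbourhood of $R$ in $Q$. Cut it by $(i,\ell,t)$. Since $\dim R_\varepsilon^0<d$, there is $w_\varepsilon\in S(R_\varepsilon^0)$.

The points $x',x''$ belong to $S(R_\varepsilon)$ and lie strictly on opposite sides of the cut. By (C) and (A), $w_\varepsilon\in S(R_\varepsilon)$. By (D), $w_\varepsilon\in S(Q)$. A cluster point of $w_\varepsilon$ as $\varepsilon\to0$ belongs to $\Sigma$ and satisfies $g=t$.

Thus $g(\Sigma)$ is an interval. Each fibre of $g|_\Sigma$ has the form $S(Q)\cap R^0$ with $\dim R^0<\dim R$, so it is connected. A compact space that maps continuously onto an interval with connected fibres is connected.

*Step 2: if $S(Q)\ne\emptyset$, then $S(R)\ne\emptyset$ for every box $R\subset Q$.*

The box $R$ is obtained from $Q$ by finitely many cuts, so it suffices to treat $R=Q^-$. Take $x\in S(Q)$. If $\ell(x_i)\le t$, then $x\in S(Q^-)$. Otherwise (C) gives $S(Q^-)\supset S(Q^0)\ne\emptyset$.

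*Step 3: if $S(Q^-)$ and $S(Q^+)$ are nonempty, then so is $S(Q)$.*

Suppose that $S(Q)=\emptyset$. By (B), both $S(Q^-)$ and $S(Q^+)$ lie in $Q^0$, hence in $S(Q^0)$. They are nonempty and closed. By (A), they are disjoint and cover $S(Q^0)$. This contradicts the connectedness of $S(Q^0)$ proved in Step 1.

*Step 4: $S(Q)\ne\emptyset$.*

Suppose otherwise, and fix linear coordinates in the span of each $Q_i$. Repeatedly bisect the range of a coordinate whose range is longest. By Step 3, we can always keep a half that has no solution. We obtain nested boxes $Q^{(n)}\subset Q$ with $S(Q^{(n)})=\emptyset$ which shrink to a point $c$.

Apply Lemma 3.2 to the restricted system on $Q$ at $c$, with $N=I$. It gives $y$, $J$ and points $z_i\in\operatorname{ri}Q_i$.

Fix $i\in J$ and put $A=P_i(y)\cap Q_i$. Then $y_i\in(\operatorname{ri}Q_i)\setminus A$. The set $A\cap\operatorname{ri}Q_i$ contains $z_i$, is convex, and is open along every line in the affine hull of $Q_i$. Hence it is open in that affine hull. By finite-dimensional separation, there is a linear functional $\ell_i$ with $\ell_i>\ell_i(y_i)$ on $A\cap\operatorname{ri}Q_i$.

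This inequality holds on all of $A$. Indeed, for $a\in A$, the points of $(a,y_i)$ close to $a$ belong to $A\cap\operatorname{ri}Q_i$. Moreover $\ell_i(c_i)<\ell_i(y_i)$, because $y_i\in(c_i,z_i)$.

Now put
$$R_i=\{z\in Q_i:\ell_i(z)\le\ell_i(y_i)\}\quad(i\in J),\qquad R_i=Q_i\quad(i\notin J).$$
Then $y\in S(R)$, and $R$ is a neighbourhood of $c$ in $Q$. For large $n$ we have $Q^{(n)}\subset R$. Step 2, applied to $R$, gives $S(Q^{(n)})\ne\emptyset$. This contradiction completes the induction.

**Case 2. Compact strategy sets.** Suppose that $S(X)=\emptyset$. The open sets $U(y)$ cover $X$, so finitely many of them, $U(y^{(1)}),\dots,U(y^{(n)})$, do so. Let
$$Q_i=\operatorname{co}\{y_i^{(1)},\dots,y_i^{(n)}\}.$$
By Case 1 there is $x\in S(Q)$. It lies in some $U(y^{(k)})$, although $y_i^{(k)}\notin P_i(x)$ for all $i$. This contradicts (3.1).

**Case 3. The general case.** Suppose that $S(X)=\emptyset$, and cover $K$ by $U(y^{(1)}),\dots,U(y^{(n)})$. The sets
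$$\Lambda_i=\operatorname{co}\bigl(B_i\cup\{y_i^{(1)},\dots,y_i^{(n)}\}\bigr)$$
are compact and convex. By Case 2 there is $x\in S(\prod\Lambda_i)$, and (iv) forces $x\in K$. We again contradict (3.1).

Thus $S(X)\neq\emptyset$. It is closed and contained in $K$, hence compact.

Finally, let $x,x'\in S(X)$ and put $R=\prod[x_i,x_i']$. As $Q$ runs through the boxes containing $R$, the sets $S(Q)\cap R$ form a downward directed family of compact connected sets containing $x$ and $x'$. Their intersection is therefore connected, and it equals $S(X)\cap R$. Hence $S(X)$ is connected. □

We turn to the (SGSEP). A *scalarization* of it is a family of real functions $\psi_i$ on $X\times Y_i\times X_i$ such that
$$\Psi_i(x,u,z)\subset-\operatorname{int}C_i(x)\quad\Longrightarrow\quad\psi_i(x,u,z)<0.$$
For example, if $\Psi_i$ has nonempty compact values, one may take the maximum over $\Psi_i(x,u,z)$ of a nonzero continuous linear functional that is nonnegative on $C_i(x)$.

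**Theorem 3.3.** *Let $I$ be finite, and let the sets $T_i(x)$ be nonempty, compact and convex. Let $(\psi_i)$ be a scalarization that is concave and upper semicontinuous in $u\in T_i(x)$, and convex and lower semicontinuous in $z$. Put*
$$\varphi_i(x,z)=\max_{u\in T_i(x)}\psi_i(x,u,z),$$
*and assume the following.*

(a) *$\varphi_i(x,x_i)=0$ for all $i$ and $x$.*

(b) *Each $\varphi_i(\cdot,z)$ is separately upper hemicontinuous.*

(c) *Condition (1.5) holds for all $x,y\in X$.*

(d) *There are a compact set $K\subset X$ and nonempty compact convex sets $B_i\subset X_i$ such that, for each $x\in X\setminus K$, we have $\varphi_i(x,z)<0$ for some $i$ and some $z\in B_i$.*

*Then the solution set of (1.2) is nonempty, compact and connected. Each of its points $\bar x$ solves (1.1) with suitable $\bar u_i\in T_i(\bar x)$.*

Taking each $Y_i$ to be a point gives the result for scalar systems stated in the introduction.

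*Proof.* Each $\varphi_i(x,\cdot)$ is convex and lower semicontinuous. Put $P_i(x)=\{z:\varphi_i(x,z)<0\}$. Conditions (i), (ii) and (iv) of Theorem 3.1 follow from (a), (b) and (d).

Let $x,y$ be as in Definition 2.3. By (c), $\varphi_i(y,x_i)=0$ for all $i$. If $z\in P_i(y)$, convexity gives $(x_i,z]\subset P_i(y)$, and so $x_i\in\operatorname{cl}P_i(y)$. Thus (iii) holds and Theorem 3.1 applies.

For a solution $\bar x$ of (1.2), the Kneser–Fan theorem gives
$$\max_{u\in T_i(\bar x)}\ \inf_{z\in X_i}\psi_i(\bar x,u,z)=\inf_{z\in X_i}\varphi_i(\bar x,z)\ge0.$$
Any maximizer $\bar u_i$ satisfies (1.1). □

**Theorem 3.4.** *Let $I$ be arbitrary and let the $X_i$ be compact. Keep the assumptions of Theorem 3.3 on $T_i$ and $\psi_i$, together with (a) and (b). In place of (c), assume*

(c′) *for every $j\in I$ and $\delta>0$ there is a finite set $N\ni j$ such that $\varphi_j(y,x_j)\le\delta$ whenever $x,y\in X$ satisfy $\varphi_i(x,y_i)\ge0$ and $\varphi_i(y,x_i)\ge0$ for all $i\in N$.*

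*Then (1.2) and (1.1) have solutions.*

*Proof.* Fix $a\in X$. For a finite set $F\subset I$, consider the system of the players in $F$, with the other coordinates held at their values in $a$. By (a) and (c′), this system satisfies (1.5). Theorem 3.3 gives $x^{(F)}\in X$ such that
$$\varphi_i(x^{(F)},z)\ge0\qquad(i\in F,\ z\in X_i).$$
Let $c$ be a cluster point of the net $(x^{(F)})$ in the compact space $X$. We claim that $c$ solves (1.2).

Suppose that $\varphi_j(c,z)<-\alpha$ for some $j$, $z\in X_j$ and $\alpha>0$. The set $O=\{x:\varphi_j(x,z)<-\alpha\}$ is separately open. Choose $t\in(0,1)$ such that $c'=(c^j,(1-t)c_j+tz)\in O$. Put $\delta=t\alpha/(1-t)$, and take $N$ from (c′).

Let $P_i(x)=\{\varphi_i(x,\cdot)<0\}$, and apply Lemma 3.2 to $c'$, $O$ and $N\setminus\{j\}$. We obtain $y\in O$ with $y_j=c_j'$ and $c_i\notin\operatorname{cl}P_i(y)$ for $i\in N\setminus\{j\}$. By convexity,
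$$0=\varphi_j(y,y_j)\le(1-t)\varphi_j(y,c_j)+t\varphi_j(y,z),$$
so $\varphi_j(y,c_j)>\delta$. Hence
$$\{x:\varphi_j(y,x_j)>\delta,\ \ x_i\notin\operatorname{cl}P_i(y)\text{ for }i\in N\setminus\{j\}\}$$
is an open neighbourhood of $c$. It contains some $x^{(F)}$ with $F\supset N$, and the pair $x^{(F)},y$ contradicts (c′).

Thus $c$ solves (1.2). The $\bar u_i$ are chosen as in Theorem 3.3. □

For finite $I$, (c′) is equivalent to (c). For countable $I$, it holds if there are $\alpha_i>0$ such that $\sum_i\alpha_i\sup|\varphi_i|<\infty$ and $\sum_i\alpha_i[\varphi_i(x,y_i)+\varphi_i(y,x_i)]\le0$ for all $x,y$. It suffices to choose $N$ so that the tail of the first series is at most $\alpha_j\delta/2$.

We now consider the special cases from the introduction. A quasiconcave function $f$ is *semistrictly quasiconcave* if $f(z)>f(c)$ implies $f>f(c)$ on $(c,z)$. Concave functions have this property.

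**Corollary 3.5.** *Let $I$ be finite and let the $X_i$ be compact. Let each payoff $f_i:X\to\mathbb R$ be separately hemicontinuous, and upper semicontinuous and semistrictly quasiconcave in $x_i$. Suppose that, whenever $x$ and $y$ are both pure equilibria of the finite game with strategy sets $\{x_i,y_i\}$, we have $f_i(y^i,x_i)=f_i(y)$ for all $i$. Then the set of Nash equilibria is nonempty, compact and connected.*

*Proof.* Put $P_i(x)=\{z:f_i(x^i,z)>f_i(x)\}$. Semistrict quasiconcavity gives $(c,z]\subset P_i(x)$ whenever $f_i(x^i,c)\ge f_i(x)$ and $z\in P_i(x)$. Together with upper semicontinuity, this proves (2.1). Together with the hypothesis on finite games, it proves interchangeability. The openness conditions in (i) and (ii) follow from separate hemicontinuity. Apply Theorem 3.1. □

Saddle points of a zero-sum game are always interchangeable, and a real concave upper semicontinuous function is continuous on segments. So Corollary 3.5, whose proof does not use the Kneser–Fan theorem, contains the concave–convex minimax theorem on compact sets.

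**Corollary 3.6.** *Let $I$ be finite. Let each $V_i$ be separately upper hemicontinuous, with nonempty weak\* compact convex values. Suppose that $V$ is column sufficient or relatively pseudomonotone. If the $X_i$ are compact, or if (d) holds for*
$$\varphi_i(x,z)=\max_{u\in V_i(x)}\langle u,z-x_i\rangle,$$
*then (1.3) has a solution.*

*Proof.* Apply Theorem 3.3 with $T_i=V_i$ and $\psi_i(x,u,z)=\langle u,z-x_i\rangle$. On an axial segment, $x_i$ is an affine function of a real parameter $s$. Hence $\psi_i$ is jointly continuous in $(s,u)$, and Berge's theorem gives (b).

To check (c), suppose that the left side of (1.5) holds. Choose $u_i\in V_i(x)$ and $v_i\in V_i(y)$ attaining $\varphi_i(x,y_i)$ and $\varphi_i(y,x_i)$. Then
$$\langle u_i-v_i,x_i-y_i\rangle=-\varphi_i(x,y_i)-\varphi_i(y,x_i)\le0\qquad(i\in I).$$
Column sufficiency makes all these terms zero. Under relative pseudomonotonicity we get instead $\sum_i\alpha_i\varphi_i(y,x_i)\le0$. So every $\varphi_i(y,x_i)$ vanishes, and by symmetry so does every $\varphi_i(x,y_i)$. □

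**Corollary 3.7.** *Let $E$ be a finite product of reflexive Banach spaces $E_i$. Let $V:E\to E^*$ be single-valued, separately hemicontinuous and column sufficient. If*
$$\max_i\langle V_i(x),x_i\rangle/\|x\|\to\infty\qquad\text{as }\|x\|\to\infty,$$
*then $V$ is surjective. If in addition $V$ is a P-function, it is bijective.*

*Proof.* For $f\in E^*$, the mapping $V-f$ is column sufficient. Apply Corollary 3.6 to it, with $X_i=E_i$ in the weak topology, $B_i=\{0\}$ and $K$ a large closed ball. A solution of (1.3) on the whole space satisfies $V(\bar x)=f$. P-functions are injective. □

**Remark 3.8.** We give two examples of the mappings covered by Corollary 3.6.

(1) Let $h(s,t)=(s-t)^2/(s^2+t^2)$, with $h(0,0)=1$. This function is separately continuous and vanishes on the diagonal away from the origin. On $[-1,1]^4$, put
$$V(x)=\bigl(x_1+3x_2,\ x_2+3x_3,\ x_3+3x_1,\ x_4+h(x_1,x_2)\bigr).$$
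The matrix of the first three components has positive principal minors, so $V$ is a separately hemicontinuous P-function. It is not continuous along all segments.

Nor is it relatively pseudomonotone. Take $i\le3$ with $\alpha_i=\max(\alpha_1,\alpha_2,\alpha_3)$, and put $x=0$ and $y=e_i-e_{i+1}$, with indices modulo $3$. Then $\sum_k\beta_kV_k(x)y_k=0$, while $\sum_k\alpha_kV_k(y)y_k=\alpha_{i+1}-2\alpha_i<0$.

(2) Let $I=\mathbb Z/m$ with $m$ odd, and let the $E_i$ be Banach spaces. Let $A_i:E_i\to E_i^*$ be strictly monotone and hemicontinuous. Let $p_i:E_i\to\mathbb R$ be convex, continuous and Gâteaux differentiable, and let $g_i:\mathbb R\to[0,\infty)$ be continuous and nondecreasing. Put
$$V_i(x)=A_i(x_i)+g_i\bigl(p_{i+1}(x_{i+1})\bigr)\,p_i'(x_i).$$
For $\gamma,\tilde\gamma\ge0$, convexity gives
$$\langle\gamma p_i'(x_i)-\tilde\gamma p_i'(y_i),x_i-y_i\rangle\ge(\gamma-\tilde\gamma)\bigl(p_i(x_i)-p_i(y_i)\bigr).$$
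So if $x_i\ne y_i$ and $\langle V_i(x)-V_i(y),x_i-y_i\rangle\le0$, the increments of $p_i$ and $p_{i+1}$ are nonzero and have opposite signs. This cannot continue around an odd cycle. Thus $V$ is a separately hemicontinuous P-function, with no bound on the slopes of the $g_i$ and no assumption of weak continuity.

**Remark 3.9.** The following instances of (1.3) show the role of the hypotheses.

(1) *Interchangeability cannot be omitted, even for three players on intervals.* On $[0,1]^3$, take
$$V(x)=\bigl(x_1-x_3,\ x_2-x_3,\ x_3-h(x_1,x_2)\bigr),$$
with $h$ as above. A solution would satisfy $x_1=x_2=x_3=t=h(t,t)$, which is impossible.

(2) *It is not enough to exclude pairs of strict solutions.* For one player, this weaker requirement is quasimonotonicity, which does suffice [7]. For three players, let each $X_i$ be the weakly compact unit ball of $\ell_2$. Let $q$ be a norm-continuous self-map of the ball without fixed points. Put $D=\operatorname{diag}(1/n)$ and $b=(1/n)_n$, so that $b$ is not in the range of $D$. Define
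$$V_1=(\|x_3\|-\tfrac12)^+(x_1-q(x_2)),\qquad V_2=(\tfrac12-\|x_3\|)^+(x_2-x_1),$$
$$V_3=Dx_3-\|x_1-q(x_2)\|\,b.$$
Suppose that $x$ is a solution. If $x_1\ne q(x_2)$, then $V_3(x)\neq0$, so $\|x_3\|=1$, which forces $x_1=q(x_2)$. If $x_1=q(x_2)$, then $x_3=0$, which forces $x_2=x_1=q(x_2)$. Thus there is no solution.

Yet there is no pair $x\ne y$ such that $\varphi_i(x,y_i)>0$ and $\varphi_i(y,x_i)>0$ for every $i$ with $x_i\ne y_i$. Indeed, $V_1$ and $V_2$ have disjoint supports, so players 1 and 2 could not both move. If just one of them moved, adding his two inequalities, after dividing by the positive factors, would give a contradiction. If neither moved, the positivity of $D$ would give one.

(3) *Continuity in the other players' variables cannot be omitted.* On $[0,1]^2$, let $V(x)=(x_1-\theta(x_2),\ x_2-x_1)$, where $\theta$ is the indicator function of $[0,\tfrac12)$. Since $\theta$ is nonincreasing, $V$ is a P-function. Each $V_i$ is continuous in $x_i$, and there is no solution.

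(4) *For infinite $I$, (c′) cannot be replaced by (c).* In the spirit of Peleg [24], take $X=[0,1]^{\mathbb N}$ and $V_i(x)=x_i-\theta(\limsup_kx_k)$. This mapping is separately hemicontinuous and has no solution. If the left side of (1.5) holds, then
$$(x_i-y_i)^2\le\bigl(\theta(\limsup x)-\theta(\limsup y)\bigr)(x_i-y_i)\qquad(i\in\mathbb N).$$
Since $\theta$ is nonincreasing, this forces $x=y$. So (c) holds.

**Remark 3.10.** Our theorems do not contain those of the first kind, which need no condition on the interaction of the players. Corollary 3.6 contains the existence statement for relatively pseudomonotone scalar systems, the setting of [19], and extends it to a class that is strictly larger by Remark 3.8(1). We do not know whether column sufficiency can be relaxed to the $P_0$ property of [13, 21] when only separate hemicontinuity is assumed.

## References

[1] E. Allevi, A. Gnudi, and I. V. Konnov, *Generalized vector variational inequalities over product sets*, Nonlinear Anal. **47** (2001), 573–582.

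[2] Q. H. Ansari and Z. Khan, *Relatively B-pseudomonotone variational inequalities over product of sets*, J. Inequal. Pure Appl. Math. **4** (2003), no. 1, Article 6.

[3] Q. H. Ansari, S. Schaible, and J.-C. Yao, *System of vector equilibrium problems and its applications*, J. Optim. Theory Appl. **107** (2000), 547–557.

[4] Q. H. Ansari, S. Schaible, and J.-C. Yao, *The system of generalized vector equilibrium problems with applications*, J. Global Optim. **22** (2002), 3–16.

[5] S. Arefizadeh and A. Nedić, *Existence of solutions for non-monotone variational inequalities and implications for games*, arXiv:2512.16141.

[6] D. Aussel, K. Cao Van, and D. Salas, *Quasi-variational inequality problems over product sets with quasi-monotone operators*, SIAM J. Optim. **29** (2019), 1558–1577.

[7] D. Aussel and N. Hadjisavvas, *On quasimonotone variational inequalities*, J. Optim. Theory Appl. **121** (2004), 445–450.

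[8] M. Bianchi, *Pseudo P-monotone operators and variational inequalities*, Report 6, Università Cattolica del Sacro Cuore, Milan, 1993.

[9] M. Bianchi and S. Schaible, *Generalized monotone bifunctions and equilibrium problems*, J. Optim. Theory Appl. **90** (1996), 31–43.

[10] F. E. Browder, *Nonlinear monotone operators and convex sets in Banach spaces*, Bull. Amer. Math. Soc. **71** (1965), 780–785.

[11] G. Cohen and F. Chaplais, *Nested monotony for variational inequalities over product of spaces and convergence of iterative algorithms*, J. Optim. Theory Appl. **59** (1988), 369–390.

[12] R. W. Cottle, J.-S. Pang, and V. Venkateswaran, *Sufficient matrices and the linear complementarity problem*, Linear Algebra Appl. **114/115** (1989), 231–249.

[13] F. Facchinei and J.-S. Pang, *Finite-Dimensional Variational Inequalities and Complementarity Problems*, Springer, New York, 2003.

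[14] K. Fan, *Minimax theorems*, Proc. Nat. Acad. Sci. U.S.A. **39** (1953), 42–47.

[15] P. Hartman and G. Stampacchia, *On some non-linear elliptic differential-functional equations*, Acta Math. **115** (1966), 271–310.

[16] I. Joó, *A simple proof for von Neumann's minimax theorem*, Acta Sci. Math. (Szeged) **42** (1980), 91–94.

[17] H. Kneser, *Sur un théorème fondamental de la théorie des jeux*, C. R. Acad. Sci. Paris **234** (1952), 2418–2420.

[18] H. Komiya, *Elementary proof for Sion's minimax theorem*, Kodai Math. J. **11** (1988), 5–7.

[19] I. V. Konnov, *Relatively monotone variational inequalities over product sets*, Oper. Res. Lett. **28** (2001), 21–26.

[20] G. J. Minty, *Monotone (nonlinear) operators in Hilbert space*, Duke Math. J. **29** (1962), 341–346.

[21] J. Moré and W. Rheinboldt, *On P- and S-functions and related classes of n-dimensional nonlinear mappings*, Linear Algebra Appl. **6** (1973), 45–68.

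[22] J. Nash, *Non-cooperative games*, Ann. of Math. **54** (1951), 286–295.

[23] J.-S. Pang, *Asymmetric variational inequality problems over product sets: applications and iterative methods*, Math. Programming **31** (1985), 206–219.

[24] B. Peleg, *Equilibrium points for games with infinitely many players*, J. London Math. Soc. **44** (1969), 292–294.

[25] J.-W. Peng, *The system of generalized set-valued equilibrium problems*, J. Inequal. Appl. **2006**, Article ID 16764.

[26] P. J. Reny, *Further results on the existence of Nash equilibria in discontinuous games*, working paper, University of Chicago, 2009.

[27] T. Szabó and E. Welzl, *Unique sink orientations of cubes*, Proc. 42nd IEEE Symposium on Foundations of Computer Science, 2001, 547–555.
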